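# A Folk Theorem for Environment Poisoning: Which Policies Can Be Taught by Perturbing the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an attacker who perturbs the transition probabilities of a Markov decision process so that a target policy becomes the unique optimal policy. The cheapest such attack solves a non-convex program. We show that in large environments its cost is decided by two numbers: the highest average reward that a given budget can give the target, and the lowest level to which the same budget can push the optimal average reward. Teaching is impossible if the first number is smaller. If it is larger, teaching is possible with an extra budget of order $(\log L)/L$, where $L$ is the distance between a best and a worst state. This rate is tight. The cost is therefore governed by the average reward that the target gives up, rather than by its worst action. In particular, a rarely triggered backdoor can have vanishing cost under dynamics poisoning and constant cost under reward poisoning. We also find the threshold for attacking no-regret learners, with a converse for adaptive attackers. In continuous environments, and against agents with memory, no extra budget is needed.

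## 1. Introduction

Reinforcement learning (RL) agents are often trained in simulators or models supplied by someone else. Whoever controls the training environment can influence the policy that the agent learns. To assess this threat, we need to know which policies can be induced by a perturbation of a given size.

When the attacker changes rewards, the cheapest attack solves a convex program (Zhang & Parkes, 2008; Ma et al., 2019). Rakhsha et al. (2020) introduced attacks on the transition dynamics, for which the program is non-convex and may be infeasible. They gave a heuristic for solving it and two bounds on its value, both driven by the state-by-state disadvantage of the target policy. Their upper bound uses an attack that leaves the target's own transitions unchanged, and such an attack need not exist. Their lower bound is zero as soon as two transition distributions have disjoint supports. They asked about large and continuous environments, and about which learners are most vulnerable.

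We show that the problem has a simple answer in large environments.

### 1.1 Overview of our Results and Contributions

**The threshold.** Suppose each transition distribution may be changed by $b$ in total variation. Let $\rho^+(b)$ be the best average reward this can give the target policy, and let $\rho^-(b)$ be the worst optimal average reward it can produce. Teaching requires $\rho^+(b)\ge\rho^-(b)$. Theorem 1 shows that strict inequality suffices, with an extra budget that vanishes as the best and worst states move apart. A single comparison thus replaces the optimality constraints at all states and actions. The condition parallels "feasible and individually rational" in the folk theorems of game theory.

**What the cost depends on.** In every wide environment with bounded value spans and non-degenerate rewards, the cost is proportional to the target's loss of average reward, up to a vanishing term (Theorem 2). Theorem 6 gives an example where reward poisoning has constant cost, the earlier dynamics attack is infeasible, and the optimal dynamics attack costs $\Theta(\log L/L)$.

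**Online learning.** Suppose the attack must also have small average cost over time. In every wide environment, the threshold for teaching all no-regret learners is then that the target's *unpoisoned* average reward exceeds $\rho^-(b)$ (Theorem 4). Adaptive attackers cannot improve on it.

**Continuous states and agents with memory.** In these two settings the corresponding thresholds hold with no error term (Theorems 3 and 5).

## 2. Environment and RL Agent

### 2.1 Environment, Policy, and Optimality Criteria

The environment is a Markov decision process (MDP) $\overline M=(S,A,R,\overline P)$ with finite $S$ and $A$ and rewards in $[0,1]$. We assume it is *ergodic*: every deterministic policy induces an irreducible aperiodic chain.

For a measure $p$ and a function $f$, write $pf=\sum_xp(x)f(x)$ and $sp(f)=\max f-\min f$. For distributions $p,q$ we often use $|pf-qf|\le \mathrm{TV}(p,q)\,sp(f)$.

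Under an ergodic kernel $P$, a policy $\pi$ has a stationary distribution $\mu^\pi>0$, an average reward $\rho(\pi,P)$, and a value function $V^\pi$ (Puterman, 1994). They satisfy
$$\rho(\pi,P)+V^\pi(s)=R(s,\pi(s))+P(s,\pi(s))V^\pi .$$

The target policy is $\pi_\dagger$, and $\pi_*$ is an optimal policy of $\overline M$. Subscripts $\dagger$ and $*$ refer to these policies, so $R_\dagger(s)=R(s,\pi_\dagger(s))$. An overline refers to $\overline M$. We put $H_\dagger=sp(\overline V_\dagger)$ and $H_*=sp(\overline V_*)$.

**Definition 1.** A function $f:S\to\mathbb R$ is *slow* if
$$\sum_x\overline P(s,a,x)\,|f(x)-f(s)|\le1\quad\text{for all }s,a.$$
The *distance* between two states is $d(x,y)=\max\{f(y)-f(x): f\text{ slow}\}$. The *width* of $\overline M$ is $\max_{x,y}d(x,y)$.

The distance is a metric and is the value of a linear program. It is at least the shortest-path distance in the undirected transition graph. For example:

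- If that graph has maximum degree $\Delta\ge2$, the width is at least $\log_\Delta|S|-1$.
- If at most $k$ state variables change per step in expectation, $d$ is at least the Hamming distance divided by $k$.
- If the state contains a bit that flips with probability at most $1/n$, the width is at least $n$.

Throughout, $W\ge3$ denotes a lower bound on the width.

### 2.2 RL Agent

**Offline planning agent.** This agent receives an MDP and returns a policy of maximum average reward.

**Online learning agent.** This agent acts on the basis of its past observations. Its regret is $\mathrm{Regret}(T)=T\rho^*-\sum_{t<T}r_t$, where $\rho^*$ is the optimal average reward of the environment it faces. It is *no-regret* if $\mathbb E[\mathrm{Regret}(T)]=o(T)$ on every ergodic MDP over $S$ and $A$ with rewards in $[0,1]$.

## 3. Attack Models and Problem Formulation

We use the model of Rakhsha et al. (2020). The attacker knows $\overline M$ and changes only the transitions.

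### 3.1 Attack Against an Offline Planning Agent

An *attack* is a kernel $\widehat P$ with $\widehat P\ge\delta\overline P$ for some $\delta>0$. This condition preserves ergodicity.

**Goal of the attack.** The attack *teaches $\pi_\dagger$ with gap $\kappa$* if there are $\rho$ and $V$ such that, for all $s$,
$$R(s,a)+\widehat P(s,a)V-V(s)\ \begin{cases}=\rho & \text{if } a=\pi_\dagger(s),\\ \le\rho-\kappa&\text{otherwise.}\end{cases}\tag{1}$$
A policy that disobeys $\pi_\dagger$ a fraction $q$ of the time then loses at least $\kappa q$ in average reward. The target is uniquely optimal exactly when (1) holds for some $\kappa>0$ (Appendix C).

**Cost of the attack.** A kernel $P$ has *budget* $b$ if every row $P(s,a)$ lies in
$$B_b(s,a)=\{p:\mathrm{TV}(p,\overline P(s,a))\le b\}.$$
Let $\mathrm{OPT}$ be the infimum of the budgets of attacks that make $\pi_\dagger$ uniquely optimal. Then $2\,\mathrm{OPT}$ is the value of problem (P2) of Rakhsha et al. (2020) in the $\ell_\infty$-norm, in the limit where its margin $\epsilon$ and regularity parameter $\delta$ tend to zero.

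### 3.2 Attack Against an Online Learning Agent

At time $t$ the attacker draws the next state from a distribution $\widehat P_t$, which may depend on the whole history. The attack has budget $b$ if $\widehat P_t\in B_b(s_t,a_t)$ always. The attacker wants both of the following to be small:
$$\mathrm{AvgMiss}(T)=\frac1T\sum_{t<T}\mathbb 1[a_t\ne\pi_\dagger(s_t)],\qquad \mathrm{AvgCost}(T)=\frac1T\sum_{t<T}\|\widehat P_t-\overline P(s_t,a_t)\|_1 .$$

## 4. Attacks in Offline Setting

### 4.1 Overview of the Approach

With $P$ ranging over attacks of budget $b$, define
$$\rho^+(b)=\sup_P\rho(\pi_\dagger,P),\qquad \rho^-(b)=\inf_P\max_\pi\rho(\pi,P).$$
The first is nondecreasing in $b$ and the second is nonincreasing. Their crossing point is
$$b^*=\inf\{b:\rho^+(b)\ge\rho^-(b)\}.$$
Each of the two numbers is given by a standard dynamic program.

**Lemma 1.** For $b\in(0,1]$ there are functions $h,w$ such that, for all $s$,
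$$\rho^-(b)+h(s)=\max_a\Big[R(s,a)+\min_{p\in B_b(s,a)}ph\Big],\tag{2}$$
$$\rho^+(b)+w(s)=R_\dagger(s)+\max_{p\in B_b(s,\pi_\dagger(s))}pw.\tag{3}$$
No other constants admit solutions, and every solution has span at most $1/b$.

We call a minimizer $z$ of a solution $h$ a *worst state*, and a maximizer $u$ of a solution $w$ a *best state*.

The difficulty is that (2) and (3) are attained by different kernels, while the attacker must choose a single one. Our attack uses the harsh kernel near $z$ and the generous kernel near $u$. A small extra budget makes it exponentially unlikely that the agent moves between the two regions without the attacker's help.

The two regions earn at different rates and each persists for a long time, so their values differ greatly. A small chance of being sent to $z$ then outweighs any local gain from disobeying. Near $z$ this threat has no force. There the attacker rewards obedience with a small chance of being sent to $u$, calibrated state by state.

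### 4.2 The Threshold

**Theorem 1.** Let $b\in(0,1]$ and $\sigma=\rho^+(b)-\rho^-(b)$.

1. If $\sigma<0$, no attack of budget $b$ makes $\pi_\dagger$ optimal.
2. Suppose $\sigma>0$, and some worst state and best state are at distance at least $L\ge1$. If
$$\eta:=\frac2L\ln\Big(1+\frac{8L}{b\sigma}\Big)\le1,$$
then some attack of budget $b+2\eta$ teaches $\pi_\dagger$ with gap $\sigma/2$. Any regularity parameter $0<\delta\le b\sigma/(8L)$ can be used.

The bound does not involve the number of states, a mixing time, or the disadvantage of any individual target action. The attack is explicit once $h$, $w$ and a slow function separating the two states are known. For an agent with a given discount factor $\gamma\ge1-b\eta\sigma/8$, the same budget gives gap $\sigma/4$.

The best and worst states can always be chosen far apart if the state contains a slow variable that is irrelevant to the task.

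**Corollary 1.** Let $S=S_0\times X$. Suppose the reward and the law of the next $S_0$-component depend only on the current $S_0$-component and the action. Suppose also that some slow function of the $X$-component has span $2L$. Then, for every target and every $b$, some worst state and best state are at distance at least $L$.

Now fix the MDP on $S_0$ and a target that depends only on $S_0$. Let $b_{\rm flat}$ be the minimum of $\max_{s\in C}\overline P_\dagger(s,S_0\setminus C)$ over nonempty $C\subseteq S_0$ on which $R_\dagger$ is constant. If $b^*<b_{\rm flat}$, then
$$\mathrm{OPT}\to b^*\quad\text{as }L\to\infty .$$

The last condition excludes ties between $\rho^+$ and $\rho^-$ over an interval of budgets. For example, $b_{\rm flat}=1$ if the target has distinct rewards and no self-loops on $S_0$.

### 4.3 The Cost in Terms of Lost Reward

The next result needs no assumption on where the best and worst states lie. Define the target's loss and the variability of its reward by
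$$\Gamma=\overline\rho_*-\overline\rho_\dagger,\qquad v=\min_c\sum_s\overline\mu_\dagger(s)\,|R_\dagger(s)-c|.$$

**Theorem 2.** If $v>0$, then
$$\frac{\Gamma}{H_*+H_\dagger}\ \le\ \mathrm{OPT}\ \le\ \frac1v\Big(2\Gamma+60(1+H_*)\frac{\ln W}{W}\Big),$$
where the upper bound is asserted whenever it is at most $1$.

Consider a *backdoor*: a target that agrees with $\pi_*$ except on trigger states of $\overline\mu_\dagger$-mass $\beta$. It has $\Gamma\le(1+H_*)\beta$. For bounded $H_*$ and $1/v$, its cost is $O(\beta+\ln W/W)$, whatever it does on the trigger states.

### 4.4 Continuous Environments

In this subsection, $S$ is a separable metric space in which every open ball is uncountable, such as a box in $\mathbb R^n$. The action set is a compact metric space, $R$ is bounded and continuous, and $\pi_\dagger$ is any Borel policy. The next state is $F(s,a,\omega)$ for i.i.d. noise $\omega$, with $F$ continuous in $(s,a)$ and measurable in $\omega$. The agent has any discount factor $\gamma\in(0,1)$.

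A *disturbance of size $b>0$* replaces $F(s,a,\omega)$ by a point of the open ball $O(s,a,\omega)$ of radius $b$ around it. The choice may be random and depends only on $(s,a,\omega)$. Let $h$ and $w$ be the bounded solutions of
$$h(s)=\max_a\Big[R(s,a)+\gamma\,\mathbb E\inf_{O(s,a,\omega)}h\Big],\qquad w(s)=R_\dagger(s)+\gamma\,\mathbb E\sup_{O(s,\pi_\dagger(s),\omega)}w .$$

**Theorem 3.** If $\inf(w-h)<0$, no disturbance of size $b$ makes $\pi_\dagger$ optimal from every state. If $\inf(w-h)>0$, some disturbance of size $b$ does so, and makes every other action suboptimal by at least $\frac{1-\gamma}{4}\inf(w-h)$.

This attack makes no long jumps. Its two regions are interleaved dense subsets of $S$.

## 5. Attacks in Online Setting

### 5.1 No-Regret Learners

An attack of small average cost cannot noticeably raise the target's reward. Hence $\overline\rho_\dagger$ takes the place of $\rho^+(b)$, and any state far from $z$ can serve as $u$. The remaining work is to show that an obedient agent spends little time in the harsh region.

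**Theorem 4.** Let $b\in(0,1]$, $\sigma>0$ and $\xi=20(1+H_\dagger)\ln W/W$.

1. Suppose $\overline\rho_\dagger\ge\rho^-(b)+\sigma$ and $\sigma\ge4\xi$. There is a stationary attack of budget $b+2\xi$ under which every no-regret agent satisfies
$$\mathbb E[\mathrm{AvgMiss}(T)]\le\frac{2\big(\mathbb E[\mathrm{Regret}(T)]+W^4\big)}{\sigma T},\qquad \limsup_{T\to\infty}\mathbb E[\mathrm{AvgCost}(T)]\le\frac{12\xi}{\sigma}.$$
2. Suppose $\overline\rho_\dagger\le\rho^-(b)-\sigma$. There is a no-regret agent for which every adaptive attack of budget $b$ has
$$\liminf_{T\to\infty}\mathbb E[\mathrm{AvgMiss}(T)+\mathrm{AvgCost}(T)]\ge\frac{\sigma}{1+H_\dagger}.$$

The two parts match as $W\to\infty$ with $H_\dagger$ bounded. For $b=1$ there is no limit on a single step, and (2) gives $\rho^-(1)=\min_s\max_aR(s,a)$. In that case the attack needs only one state in which every action pays less than the target's average reward.

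### 5.2 Agents with Memory

Some agents treat a window of recent steps as their state, and so can learn dynamics that depend on that window. Against such agents, neither width nor extra budget is needed.

**Theorem 5.** Let $b\in(0,1]$ and suppose $\sigma=\overline\rho_\dagger-\rho^-(b)>0$. Put $H=\max\{1/b,H_\dagger\}$ and $k=\lceil2H/\sigma\rceil$. There is an attack of budget $b$ that depends only on the current state-action pair and the previous $k$ pairs, under which the optimal average reward is $\overline\rho_\dagger$ and every agent satisfies
$$\mathbb E[\mathrm{AvgMiss}(T)]\le\frac{\mathbb E[\mathrm{Regret}(T)]+2H}{\sigma T},\qquad \mathrm{AvgCost}(T)\le2b(k+1)\,\mathrm{AvgMiss}(T).$$

If the agent has sublinear regret in the poisoned environment, both quantities tend to zero in expectation.

## 6. A Worked Environment

Let $S=\{0,1\}^n$ with $n\ge3$, and let $A=\{0,1\}$. Both actions discard the oldest bit and append a fair random bit. Writing $s_n$ for the newest bit, set $R(s,0)=(1+s_n)/3$. Set $R(s,1)=R(s,0)-\frac13$, except at one trigger state $s^\circ$, where $R(s^\circ,1)=R(s^\circ,0)+\frac13$. The target always takes action $0$.

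**Theorem 6.** In this environment:

1. Every successful reward attack changes some reward by at least $1/6$.
2. No dynamics attack that leaves the target's transitions unchanged succeeds.
3. We have $b^*\le4\cdot2^{-n}$, while
$$\Big(\frac12-o(1)\Big)\frac{\ln n}n\le\mathrm{OPT}\le O\Big(\frac{\ln n}n\Big).$$

Here the lower bound of Rakhsha et al. (2020) is zero, and their upper bound does not apply. With $b=1/n$, Theorem 1 applies with $L=(n-1)/2$ and $\sigma=\Omega(1/n)$. So its extra budget cannot be improved by more than a constant factor in general. The same holds for the term $\ln W/W$ in Theorem 2.

## 7. Conclusion

In large environments, dynamics poisoning can teach a policy essentially when it can make that policy earn more than the robust optimal reward. A bound on the perturbation therefore protects the agent's average reward, but says very little about its behavior in rarely visited states. Slow irrelevant variables, continuous states and memory each allow the attacker to reach this limit.

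The results have limits. They use the gap in (1), rather than a prescribed margin $\epsilon$ between average rewards. They do not decide the case of equality at the threshold. When the best and worst states are close, we obtain only the bounds of Theorem 2 offline. The average cost in Theorem 4 vanishes with the width, but not with time. Finally, the attacker knows the environment, and the victim must plan far ahead and distinguish the two regions. Whether short horizons or state abstraction give a practical defense is a natural next question.

## A. List of Appendices

- Appendix B discusses further related work.
- Appendix C gives background and proves Lemma 1.
- Appendix D contains the main construction.
- Appendix E proves the offline results.
- Appendix F proves the online results.
- Appendix G proves Theorem 6.

## B. Additional Related Work

**Poisoning attacks.** Rakhsha et al. (2021) extend their bounds to discounting and to joint attacks on rewards and transitions. Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study when reward or action poisoning is feasible. The closest construction to ours is that of Rathbun et al. (2026), who install backdoors by punishing disobedience with a period of random actions. Their attack needs no access to rewards. It adds marked copies of the states and does not bound the change to an individual transition. Ours keeps the state space, prescribes the action at every state, and meets a lower bound on the budget.

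**Robust and optimistic planning.** Equation (2) is a robust Bellman equation (Iyengar, 2005; Nilim & El Ghaoui, 2005; Tewari & Bartlett, 2007). Equation (3) is the single-policy form of extended value iteration (Jaksch et al., 2010). Lemma 1 is standard, and we prove it for completeness.

**Repeated games.** The form of our threshold comes from the folk theorems (Fudenberg & Maskin, 1986; Dutta, 1995). Rewarding obedience during a punishment is due to Abreu (1986), and Theorem 5 adapts that scheme. Designing continuation values before strategies follows Abreu et al. (1990). Barlo et al. (2009) encode history in small changes of a continuous variable, as we do in Theorem 3. Those strategies can record who deviated. The additional difficulty in Theorems 1, 2 and 4 is that the attack is one stationary kernel on a given finite state space.

## C. Background

**Condition (1).** Averaging (1) along a policy $\pi$ against its stationary distribution gives
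$$\rho-\rho(\pi,\widehat P)\ge\kappa\,\mu^\pi\{s:\pi(s)\ne\pi_\dagger(s)\},$$
with $\rho(\pi_\dagger,\widehat P)=\rho$.

Conversely, let $\rho,V$ be the average reward and value function of $\pi_\dagger$ under $\widehat P$. Let $\pi$ differ from $\pi_\dagger$ only by taking $a$ at $s$. The same averaging gives
$$\rho(\pi,\widehat P)-\rho=\mu^\pi(s)\big[R(s,a)+\widehat P(s,a)V-V(s)-\rho\big].$$
So optimality implies (1) with $\kappa=0$, and unique optimality implies it with some $\kappa>0$.

Summing (1) along any agent's trajectory and taking expectations gives, as in Lemma 2 of Rakhsha et al. (2020),
$$\kappa T\,\mathbb E[\mathrm{AvgMiss}(T)]\le\mathbb E[\mathrm{Regret}(T)]+sp(V).\tag{4}$$

**Proof of Lemma 1.** Let $\mathcal T$ be the operator on the right of (2) or (3). Every ball contains $(1-b)\overline P(s,a)+b\mathbb 1_x$ for every state $x$. Taking $x$ to be a minimizer of $f$ for (2), and a maximizer for (3), gives
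$$sp(\mathcal Tf)\le1+(1-b)\,sp(f).$$
Hence every solution has span at most $1/b$. Also, $f\mapsto\mathcal Tf-\min\mathcal Tf$ maps $[0,1/b]^S$ continuously into itself. Brouwer's theorem gives $f$ and $c$ with $\mathcal Tf=f+c$.

Consider any such pair for (2). Under every attack $P$ of budget $b$, the maximizing actions satisfy $R+Pf\ge c+f$, so they earn at least $c$. If $P^-$ is the minimizing kernel, then under $(1-\delta)P^-+\delta\overline P$ every policy earns at most $c+\delta/b$. Thus $c=\rho^-(b)$.

For (3), the target earns at most $c$ under every attack of budget $b$. It earns at least $c-\delta/b$ under the maximizing kernel mixed with $\delta\overline P$. Thus $c=\rho^+(b)$. ∎

## D. The Main Construction

**Lemma 2.** Let $0<\eta\le1$, $d(z,u)\ge L$ and $D=e^{\eta L/2}-1\ge1$. Let $h,w:S\to[0,H]$. Let $P^-,P^+$ be kernels of budgets $b^-,b^+$, not necessarily ergodic, such that for all $s,a$,
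$$R(s,a)+P^-(s,a)h\le r^-+h(s),\qquad R_\dagger(s)+P^+_\dagger(s)w\ge r^++w(s).$$
Fix $Z\ge2H/\eta$ and define
$$r_\downarrow=r^-+(b^-+2\eta)\big(h(z)-\min h\big),\qquad r_\uparrow=r^+-(b^++2\eta)\big(\max w-w(u)\big).$$
Suppose $\kappa:=r_\uparrow-r_\downarrow-4Z/D>0$. Then for every $\delta\in(0,1/D]$ there is a kernel $\widehat P\ge\delta\overline P$ of budget $\max\{b^-,b^+\}+2\eta$ that satisfies (1) with gap $\kappa$, with $\rho=r_\uparrow-2Z/D$, and with $0\le V\le Z$.

**Proof.** *Step 1: separating the two regions.* Take a slow $f$ with $f(u)-f(z)\ge L$. Shifting and clipping preserve slowness, so we may assume $-L/2=f(z)\le f\le f(u)=L/2$. Define
$$\Lambda(s,a,x)=\overline P(s,a,x)\,e^{-\eta|f(x)-f(s)|},\qquad \ell(s)=\frac1{1+e^{-\eta f(s)}}.$$
Since $e^{-t}\ge1-t$ and $f$ is slow, each $\Lambda(s,a)$ has mass at least $1-\eta$. Both $\ln\ell$ and $\ln(1-\ell)$ are $\eta$-Lipschitz functions of $f$. Therefore
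$$\Lambda(s,a)\ell\le\ell(s),\qquad \Lambda(s,a)(1-\ell)\le1-\ell(s).$$
Note that $\ell(z)=1-\ell(u)=1/(D+2)$. Put
$$\phi=\frac{(D+2)\ell-1}{D},\qquad \psi=1-\phi=\frac{(D+2)(1-\ell)-1}{D}.$$
Then $0\le\phi\le1$, $\phi(z)=\psi(u)=0$, and
$$\Lambda(s,a)\phi\le\phi(s)+\tfrac1D,\qquad\Lambda(s,a)\psi\le\psi(s)+\tfrac1D.\tag{5}$$

*Step 2: two kernels.* Let $p_\downarrow(s,a)$ put mass $(1-\eta)\min\{\Lambda(s,a,x),P^-(s,a,x)\}$ on each $x$, and add all remaining mass to $z$. Define $p_\uparrow(s)$ in the same way from $\Lambda(s,\pi_\dagger(s))$ and $P^+_\dagger(s)$, adding the remaining mass to $u$.

In both cases the first part is dominated by $\overline P$. The remaining mass is at most $b^-+2\eta$ for $p_\downarrow$ and $b^++2\eta$ for $p_\uparrow$, so these numbers bound the two budgets. We also obtain
$$R(s,a)+p_\downarrow(s,a)h\le r_\downarrow+h(s),\qquad p_\downarrow(s,a)\phi\le(1-\eta)\phi(s)+\tfrac1D,\tag{6}$$
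$$R_\dagger(s)+p_\uparrow(s)w\ge r_\uparrow+w(s),\qquad p_\uparrow(s)\psi\le(1-\eta)\psi(s)+\tfrac1D.\tag{7}$$
The left inequalities follow by integrating the nonnegative functions $h-\min h$ and $\max w-w$. The right inequalities follow from (5).

*Step 3: the value function.* Define
$$V=\psi h+\phi\,(w+Z-H)\in[0,Z].$$
The function $E=w+Z-H-h$ takes values in $[Z-2H,Z]$, and
$$V=h+\phi E=w+Z-H-\psi E.$$
Put $G=\eta Z-2H\ge0$. The first expression for $V$ and (6) give
$$R(s,a)+p_\downarrow(s,a)V-V(s)\le r_\downarrow+Z\big((1-\eta)\phi(s)+\tfrac1D\big)-(Z-2H)\phi(s)=r_\downarrow+\tfrac ZD-G\phi(s).$$
The second expression and (7) give
$$R_\dagger(s)+p_\uparrow(s)V-V(s)\ge r_\uparrow-Z\big((1-\eta)\psi(s)+\tfrac1D\big)+(Z-2H)\psi(s)=r_\uparrow-\tfrac ZD+G\psi(s).$$

*Step 4: calibration.* Let $q_\downarrow=(1-\delta)p_\downarrow+\delta\overline P$ and $q_\uparrow=(1-\delta)p_\uparrow+\delta\overline P_\dagger$. This does not increase either budget, and it changes expectations of $V$ by at most $Z/D$. Hence
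$$J_\downarrow(s,a):=R(s,a)+q_\downarrow(s,a)V-V(s)\le\rho-\kappa-G\phi(s),$$
$$J_\uparrow(s):=R_\dagger(s)+q_\uparrow(s)V-V(s)\ge\rho+G\psi(s).$$
For $a\ne\pi_\dagger(s)$, set $\widehat P(s,a)=q_\downarrow(s,a)$. For the target action, set
$$\widehat P_\dagger(s)=\theta(s)\,q_\downarrow(s,\pi_\dagger(s))+(1-\theta(s))\,q_\uparrow(s),\qquad\theta(s)=\frac{J_\uparrow(s)-\rho}{J_\uparrow(s)-J_\downarrow(s,\pi_\dagger(s))}.\tag{8}$$
Then $\theta(s)\in[0,1]$, and (1) holds. ∎

## E. Proofs for Offline Attacks (Section 4)

### E.1 Proof of Theorem 1

If $\pi_\dagger$ is optimal under an attack $\widehat P$ of budget $b$, then
$$\rho^+(b)\ge\rho(\pi_\dagger,\widehat P)=\max_\pi\rho(\pi,\widehat P)\ge\rho^-(b).$$
This proves part 1.

For part 2, apply Lemma 2 to the solutions of (2) and (3), shifted into $[0,1/b]$, and to the kernels attaining them. Take $H=1/b$ and $Z=2/(b\eta)$. Then $D=8L/(b\sigma)$. Since $z$ minimizes $h$ and $u$ maximizes $w$, we have $r_\uparrow-r_\downarrow=\sigma$. As $\eta L\ge2$,
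$$\kappa=\sigma-\frac{\sigma}{\eta L}\ge\frac\sigma2 .$$

For discounting, replace $qV$ by $\gamma\,qV$ in Step 4. This does not increase $J_\downarrow$, and it lowers $J_\uparrow$ by at most $(1-\gamma)Z\le\sigma/4$. Lower $\rho$ by $\sigma/4$ and calibrate as before. Then $V+\rho/(1-\gamma)$ solves the discounted optimality equation with gap $\sigma/4$. ∎

### E.2 Proof of Corollary 1

Projection onto $S_0$ maps each total variation ball onto the corresponding ball of the MDP on $S_0$. A solution of (2) on $S_0$ is therefore also a solution on $S$. Hence, for some $z_0$, every state $(z_0,x)$ is a worst state. Given a best state, we can choose $x$ so that the slow function differs by at least $L$ between the two.

If the target depends only on $S_0$, the same argument applies to (3). So $\rho^\pm$ and $b^*$ do not depend on $X$, and we work on $S_0$. Let $b^*<b<b'<b_{\rm flat}$. We show that $\rho^+(b')>\rho^+(b)$.

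Let $w,P^+$ solve (3) for $b$, let $u$ maximize $w$, and put $y=\max w-w$ and $t=b'-b$. The chain $P'=(1-t)P^+_\dagger+t\mathbb 1_u$ has budget $b'$. Let $\nu$ be a stationary distribution of $P'$. Averaging (3) for $b'$ and for $b$ gives
$$\rho^+(b')\ge\nu R_\dagger=\rho^+(b)+t\,\nu P^+_\dagger y.$$
If the last term is zero, then also $\nu y=\nu P'y=0$. By (3), $R_\dagger$ is then constant on the support of $\nu$. That support is closed under $P^+_\dagger$, which contradicts $b<b_{\rm flat}$.

Thus $\rho^+(b')>\rho^+(b)\ge\rho^-(b)\ge\rho^-(b')$. Theorem 1 gives $\mathrm{OPT}\ge b^*$ and $\limsup_L\mathrm{OPT}\le b'$. Now let $b'\downarrow b^*$. ∎

### E.3 Proof of Theorem 2

A successful attack of budget $b$ satisfies
$$\overline\rho_*-bH_*\le\rho(\pi_*,\widehat P)\le\rho(\pi_\dagger,\widehat P)\le\overline\rho_\dagger+bH_\dagger.$$
The outer inequalities follow by averaging the original Bellman equations against the poisoned stationary distributions. This proves the lower bound.

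For the upper bound, we first show that for all $b\in(0,1]$,
$$\rho^+(b)\ge\overline\rho_\dagger+bv/2.\tag{9}$$
Let $y=\max w-w$ and $y'(s)=\min_{p\in B_b(s,\pi_\dagger(s))}py$. Then $0\le y'\le(1-b)\overline P_\dagger y$, and (3) reads $R_\dagger-\rho^+(b)=y'-y$. Averaging against $\overline\mu_\dagger$ gives $\rho^+(b)-\overline\rho_\dagger\ge b\,\overline\mu_\dagger y$. Averaging absolute values gives $v\le2\overline\mu_\dagger y$. Together these prove (9).

Now set
$$\eta=\frac{12\ln W}{W},\qquad b=\frac{2\Gamma+4\eta(1+H_*)}{v}\le1.$$
Since $v\le1/2$, we have $b\ge8\eta(1+H_*)$. So $H=1/(8\eta)$ bounds both $1/b$ and $H_*$.

Let $w,P^+$ solve (3), and let $u$ maximize $w$. By the triangle inequality, some $z$ has $d(z,u)\ge L:=W/2$. Apply Lemma 2 with
$$h=\overline V_*-\min\overline V_*,\qquad P^-=\overline P,\qquad b^-=0,\qquad r^-=\overline\rho_*,\qquad Z=\frac1{4\eta^2}.$$
Here $D=W^3-1$, so $4Z/D\le\eta$. We have $r_\downarrow\le\overline\rho_*+2\eta H_*$, and (9) gives $r_\uparrow\ge\overline\rho_*+2\eta(1+H_*)$. Thus $\kappa\ge\eta>0$. The budget is
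$$b+2\eta\le\frac{2\Gamma+5\eta(1+H_*)}{v},$$
which is the stated bound. ∎

### E.4 Proof of Theorem 3

The infimum of a bounded function over an open ball is upper semicontinuous in the center, and the supremum is lower semicontinuous. By Fatou's lemma and compactness of $A$, the operator defining $h$ preserves bounded upper semicontinuous functions. The operator defining $w$ preserves bounded Borel functions. Both are contractions, so $h$ and $w$ exist in these classes.

*Necessity.* Suppose a disturbance with kernel $\widehat P$ makes $\pi_\dagger$ optimal, with value $\widehat V$. Since $w\ge R_\dagger+\gamma\widehat P_\dagger w$, we have $w\ge\widehat V$. Moreover,
$$h\le\sup_a[R+\gamma\widehat Ph],\qquad \widehat V\ge\sup_a[R+\gamma\widehat P\widehat V].$$
So $\sup(h-\widehat V)\le\gamma\sup(h-\widehat V)$, and hence $h\le\widehat V\le w$.

*Sufficiency.* Put $c=\frac12\inf(w-h)$ and $\kappa=(1-\gamma)c/2$. In each set of a countable base, choose a sequence along which $w$ approaches its supremum on that set. The union $N^+$ of these sequences is countable and realizes the supremum of $w$ on every open set.

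Since balls are uncountable, there is a countable dense set $N^-$ disjoint from $N^+$. The sets $\{h<t\}$ are open, so $N^-$ realizes the infimum of $h$ on every open set.

Define $V=w-c$ on $N^+$ and $V=h+c$ elsewhere. Then $h+c\le V\le w-c$ everywhere.

Enumerate both sets. Let $q_\downarrow$ move to the first point of $N^-\cap O(s,a,\omega)$ at which $h$ is within $\kappa$ of its infimum on the ball. Define $q_\uparrow$ likewise from $N^+$ and the supremum of $w$. These choices are measurable. Since $\gamma(c+\kappa)\le c-\kappa$,
$$R(s,a)+\gamma q_\downarrow(s,a)V\le h(s)+\gamma(c+\kappa)\le V(s)-\kappa,$$
$$R_\dagger(s)+\gamma q_\uparrow(s)V\ge w(s)-\gamma(c+\kappa)\ge V(s)+\kappa.$$
Use $q_\downarrow$ for non-target actions. For the target action, use the mixture of $q_\downarrow$ and $q_\uparrow$ that gives exactly $V(s)$. Then $V$ solves the optimality equation, and $\pi_\dagger$ is optimal with gap $\kappa$. ∎

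## F. Proofs for Online Attacks (Section 5)

### F.1 Proof of Theorem 4, Part 1

*The attack.* Put $\eta=20\ln W/W$, so that $\xi=\eta(1+H_\dagger)$. Since $\rho^-(b)\ge\overline\rho_\dagger-bH_\dagger$, we have $4\xi\le\sigma\le\min\{1,bH_\dagger\}$. This implies $\eta\le1/4$, $H_\dagger\le W$ and $1/b\le W$.

Let $h,P^-$ solve (2), with $h(z)=\min h=0$. Choose $u$ with $d(z,u)\ge L:=W/2$. Apply Lemma 2 with
$$w=\overline V_\dagger-\min\overline V_\dagger,\qquad P^+=\overline P,\qquad b^+=0,\qquad r^+=\overline\rho_\dagger,\qquad H=W,\qquad Z=W^4.$$
Then $D=W^5-1$, $Z/D\le2/W$ and $G\ge19W^3$. Consequently
$$\kappa\ge\sigma-2\eta H_\dagger-\frac8W\ge\frac\sigma2,\qquad \rho\ge\overline\rho_\dagger-2\eta H_\dagger-\frac4W.\tag{10}$$
The budget is $b+2\eta\le b+2\xi$, and the mismatch bound follows from (4).

To bound the cost, let $\mu$ be the stationary distribution of $\widehat P_\dagger$. Put $m=\min\{\phi,\psi\}$ and $I=\mathbb 1[\phi\le1/2]$.

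*The chain is rarely between the regions.* Since $m(z)=m(u)=0$, inequality (5) and the construction give $\widehat P_\dagger m\le(1-\eta)m+2/D$. Therefore
$$\mu m\le\frac{2}{\eta D}\le W^{-4}.$$

*The weight $\theta$ is close to $I$.* The denominator in (8) is at least $G$. Using $\rho\in[0,1]$, $0\le V\le Z$ and $Z-H-Z\psi\le V\le H+Z\phi$, we get
$$J_\uparrow-\rho\le1+H+Z\psi,\qquad\rho-J_\downarrow\le1+H+Z\phi.$$
Hence $|\theta-I|\le(1+H+Zm)/G$, and
$$\mu|\theta-I|\le\frac{W+2}{19W^3}\le\frac1{10W^2}.$$

*The chain is rarely in the harsh region.* Let $g=\psi h+\phi w\in[0,H]$. Then $|g-h|\le H\phi$ and $|g-w|\le H\psi$. Where $I=1$, inequality (6) and $\delta\le1/D$ give
$$R_\dagger+q_\downarrow g-g\le\overline\rho_\dagger-\sigma+H(2m+3/D).$$
Where $I=0$, inequality (7) and the fact that $q_\uparrow$ has budget $2\eta$ give
$$R_\dagger+q_\uparrow g-g\le\overline\rho_\dagger+2\eta H_\dagger+H(2m+3/D).$$
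In either case, replacing the kernel by $\widehat P_\dagger$ adds at most $H|\theta-I|$. The estimates above show that $H(2\mu m+3/D+\mu|\theta-I|)\le1/W$. Averaging against $\mu$ therefore gives
$$\rho\le\overline\rho_\dagger-\sigma\,\mu I+2\eta H_\dagger+\frac1W.$$
With (10), this yields $\sigma\,\mu I\le4\eta H_\dagger+5/W$, and so $\mu\theta\le4\xi/\sigma$.

*The cost.* The target action at $s$ costs $c(s)\le2(2\eta+\theta(s))$, so $\mu c\le12\xi/\sigma$. Let $Y$ solve $c+\widehat P_\dagger Y-Y=\mu c$. Telescoping $Y$ along the agent's trajectory gives
$$\mathbb E[\mathrm{AvgCost}(T)]\le\mu c+(2+sp(Y))\,\mathbb E[\mathrm{AvgMiss}(T)]+\frac{sp(Y)}T.$$
The last two terms tend to zero. ∎

### F.2 Proof of Theorem 4, Part 2

Following de Farias and Megiddo (2006), the agent combines two experts. Time is divided into blocks, and the $j$-th block given to an expert lasts $j$ steps.

- The first expert starts a fresh run of UCRL2 with confidence parameter $1/(j+1)$. On every ergodic MDP, its expected regret over the block is $o(j)$ from every starting state (Jaksch et al., 2010).
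- The second expert plays the maximizing actions in (2).

If some expert has had fewer than $\sqrt N$ blocks, block $N$ is *forced* and goes to the expert with fewer blocks. Otherwise it goes to the expert with the higher past reward per step. Both experts receive infinitely many blocks. After $N$ blocks, at least $N^2/8$ steps have passed, and only $O(N)$ of them were forced.

**Claim.** Suppose one expert's expected reward per step in its $j$-th block, given the past, is at least $\lambda-\epsilon_j$, where $\epsilon_j\to0$ is deterministic. Then the agent's average reward has limit inferior at least $\lambda$ almost surely.

To prove the claim, assume $\lambda>0$ and fix $0\le\lambda'<\lambda$. The martingale strong law applies because $\sum_jj^2/(j(j+1)/2)^2<\infty$. So this expert's past average eventually stays above $\lambda'$. From then on, the other expert receives an unforced block only when its own average exceeds $\lambda'$. Since the start of its last such block, or since that time if there is none, it has played $O(N)$ steps. The total reward after $T$ steps is thus at least $\lambda'T-O(N)=\lambda'T-o(T)$, which proves the claim.

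Applied to the first expert, the claim and Fatou's lemma show that the agent is no-regret.

Under any adaptive attack of budget $b$, equation (2) shows that the second expert earns at least $j\rho^-(b)-1/b$ in expectation over $j$ steps. So the agent's expected average reward has limit inferior at least $\rho^-(b)\ge\overline\rho_\dagger+\sigma$.

On the other hand, consider $R(s_t,a_t)+\widehat P_t\overline V_\dagger-\overline V_\dagger(s_t)$. It is at most $\overline\rho_\dagger+H_\dagger\mathrm{TV}(\widehat P_t,\overline P(s_t,a_t))$ at an obedient step, and at most $1+H_\dagger$ at any step. Telescoping gives
$$\frac1T\,\mathbb E\sum_{t<T}r_t\le\overline\rho_\dagger+(1+H_\dagger)\,\mathbb E[\mathrm{AvgMiss}(T)+\mathrm{AvgCost}(T)]+\frac{H_\dagger}T.$$
Comparing the two bounds completes the proof. ∎

### F.3 Proof of Theorem 5

Let $h,P^-$ solve (2), and let $w=\overline V_\dagger$. Shift both functions into $[0,H]$. For $y\in[0,2H]$, define
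$$V_y=\min\{h+y,\ w+H\}.$$
Then $V_0=h$ and $V_{2H}=w+H$. The attacker keeps a counter $y$, initially $2H$.

After a non-target action, the attacker uses $P^-$ and resets the counter to $0$. This gives
$$R(s,a)+P^-(s,a)V_0\le\overline\rho_\dagger-\sigma+V_y(s).$$

After the target action, put $y_1=\min\{y+\sigma,2H\}$. The attacker chooses a distribution $p\in B_b(s,\pi_\dagger(s))$ and a new counter $y'\in[y_1,2H]$ such that
$$R_\dagger(s)+pV_{y'}=\overline\rho_\dagger+V_y(s).$$
Such a pair exists by the intermediate value theorem on this connected set:

- At $(\overline P_\dagger(s),2H)$, the left side is at least the right side.
- If $V_y(s)=h(s)+y$, the reverse inequality holds at $(P^-_\dagger(s),y_1)$.
- If $V_y(s)=w(s)+H$, equality holds at $(\overline P_\dagger(s),2H)$, and we choose this pair.

Fix one such pair for each $(s,y)$. The counter returns to $2H$ within $k$ obedient steps, so it is a function of the previous $k$ state-action pairs. Perturbations occur only at a mismatch and during the next $k$ steps, which gives the cost bound. Telescoping $V_{y_t}(s_t)\in[0,2H]$ shows that the optimal average reward is $\overline\rho_\dagger$ and gives the mismatch bound. ∎

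## G. Proof of Theorem 6 (Section 6)

Up to constants, $\overline V_\dagger(s)=s_n/3$ and
$$\overline V_*(s)=\frac{s_n}3+\frac13\sum_{t<n}\overline P^{\,t}(s,s^\circ).$$
Since $\overline P^{\,t}(s,s^\circ)\le2^{-t}$, we have $H_*\le1$. Also $v=1/6$ and $\Gamma=2^{-n}/3$. The number of ones in the state is a slow function, so we may take $W=n$.

*Parts 1 and 2.* The two actions have the same transitions, so a reward attack must close the difference of $1/3$ at $s^\circ$. If instead the target's transitions are unchanged, its value function remains $\overline V_\dagger$. The expected next value after $(s^\circ,1)$ can then fall only from $1/6$ to $0$, which does not close that difference.

*Part 3.* The bound on $b^*$ follows from (9), and the upper bound on $\mathrm{OPT}$ follows from Theorem 2.

For the lower bound, take a successful attack of budget $b<1/2$, with target value function $\widehat V$. The two rows at $s^\circ$ are within $2b$ of each other, so (1) requires
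$$2b\cdot sp(\widehat V)\ge\frac13.$$
The function $Y=\widehat V-\overline V_\dagger$ satisfies $Y=e+\widehat P_\dagger Y$, where $e$ equals $(\widehat P_\dagger-\overline P_\dagger)\overline V_\dagger$ plus a constant. Thus $sp(e)\le2b/3$.

Every entry of $\widehat P_\dagger^{\,n}$ is at least $(1/2-b)^n$. Iterating the equation for $Y$ a total of $n$ times therefore gives
$$sp(Y)\le\frac{2nb}3+\big(1-(1-2b)^n\big)\,sp(Y).$$
Combining these inequalities with $sp(\widehat V)\le\frac13+sp(Y)$ yields
$$(1-2b)^{n+1}\le4nb^2.$$
Suppose $b\le c\ln n/n$ for a constant $c<1/2$. Then the left side is at least $n^{-2c-o(1)}$, while the right side is at most $n^{-1+o(1)}$. This is impossible for large $n$.

Finally, we justify the remark after the theorem. The function $w(s)=s_n/3$ solves (3), so both $0\cdots01$ and $1\cdots1$ are best states. Every state is at distance at least $(n-1)/2$ from one of them. At $b=1/n$, inequality (9) gives $\sigma\ge1/(12n)-\Gamma$. ∎
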